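# Approximating Bayes-Optimal Vector Optimization with Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether black-box vector optimization under a Gaussian process prior can be done in polynomial time with about as few evaluations as the Bayes-optimal policy for that prior. The task is to return an $(\epsilon,\delta)$-PAC Pareto set together with estimates of its objective vectors. For independent objectives with arbitrary means and kernels, we answer the question for every polyhedral ordering cone. If the cone is obtuse, a greedy algorithm matches the Bayes-optimal policy up to polylogarithmic factors in the budget, the accuracy and the confidence, using polylogarithmically many batches. For every other cone, including the componentwise order, no polynomial-time algorithm does so unless NP has randomized quasi-polynomial-time algorithms. The positive result holds for all cones when the objectives have comparable kernels. On some priors it improves exponentially on the sample complexity of VOGP.

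## 1 Introduction

A chemist tuning a reactor has several objectives and can afford only a few noisy experiments. Vector optimization expresses her preferences by an ordering cone. The positive orthant gives the usual Pareto order. A wider, obtuse cone also lets a large gain in one objective outweigh a small loss in another. Korkmaz et al. (2024) combined such orders with a Gaussian process (GP) prior. Their algorithm, VOGP, finds a probably approximately correct (PAC) Pareto set with a budget controlled by the maximum information gain and by the *ordering hardness* $d_C$ of the cone.

That budget is essentially the cost of learning the objective function everywhere, so the bound does not tell us whether evaluations are being wasted. A known prior provides an exact yardstick: the smallest budget with which any policy succeeds. A policy attaining it is defined by a dynamic program over posteriors. We ask when an efficient algorithm can come close to it, prior by prior. We require the algorithm to estimate the objective vectors of the designs it returns, since a user needs them to choose among those designs.

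The answer depends on the cone. Under an obtuse cone, an error in any one objective moves a design across the Pareto front. Every successful policy must therefore pin down all nearly optimal designs, and the problem is to find them cheaply. Under any other cone, uncertain designs can slide along the front. A policy may then choose which of them to pin down, and this choice is computationally hard.

Our contributions are as follows.

- We give a polynomial-time algorithm, *Vector Optimization with Greedy Batches* (VOGB), that is Bayes optimal up to polylogarithmic factors. It applies to obtuse cones with arbitrary independent objectives, and to all cones with comparable kernels (Theorem 1).
- We prove that no such algorithm exists for independent objectives under any cone that is not obtuse, subject to a standard complexity assumption. For acute cones this remains true when no estimates are required (Theorem 2).
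- We exhibit priors on $K$ designs where VOGP makes $K^{\Omega(1)}$ evaluations and VOGB makes $\operatorname{polylog}K$. We also show that, in the setting of Theorem 1 with a centered prior, requiring estimates costs only an additive term that does not depend on the kernel's complexity (Section 6).

## 2 Related Work

Confidence-region methods for Pareto set identification with GPs include PAL and $\epsilon$-PAL (Zuluaga et al., 2013, 2016), Adaptive $\epsilon$-PAL (Nika et al., 2025) and VOGP. Their guarantees are upper bounds in terms of information gain or metric dimension. Without a prior, gap-dependent bounds are known for cone orders (Ararat and Tekin, 2023; Karagözlü et al., 2024), and asymptotic optimality as $\delta\to0$ is known for the componentwise order (Kone et al., 2024). Elahi et al. (2026) give Bayesian regret bounds for multi-objective bandits. To our knowledge, no earlier Pareto identification algorithm has a guarantee relative to the Bayes-optimal policy of a correlated prior.

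| Work | Cone orders | GP prior | Yardstick |
|---|---|---|---|
| This work | Yes | Yes | Bayes-optimal budget |
| Korkmaz et al. (2024) | Yes | Yes | Information gain |
| Nika et al. (2025) | No | Yes | Information gain, metric dimension |
| Karagözlü et al. (2024) | Yes | No | Gaps |
| Kone et al. (2024) | No | No | Fixed instance, $\delta\to0$ |

Our proof draws on several known ideas.

- Estimating each design to an accuracy proportional to its gap, in stages, is standard in linear bandits (Fiez et al., 2019). There, repeating an allocation shrinks all errors. Repetition does not shrink the part of a posterior variance that comes from the prior, so a different argument is needed here.
- Blanc et al. (2021) showed that greedily querying influential bits is competitive for Boolean functions, using the inequality of O'Donnell et al. (2005). We follow their use of influence as a potential.
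- Lemma 4 adapts the argument of Schramm and Steif (2010) to noisy linear measurements.
- Lemma 2 rests on the anti-concentration arguments of Nazarov (2003) and Chernozhukov et al. (2015).
- The hardness proof is a reduction from Min-Rep (Kortsarz, 2001).

## 3 Background and problem definition

Let $\mathcal X$ be a set of $K\ge2$ designs and let $f:\mathcal X\to\mathbb R^M$. Evaluating $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2I)$ noise, with $\sigma>0$. We write $\mathbb B(r)$ for the centered Euclidean ball of radius $r$. In statements about running time we disregard the rounding of real numbers.

### 3.1 Partial order induced by a cone

Let $C=\{y: w_n^\top y\ge0,\ n\in[N]\}$ be a pointed cone with nonempty interior and unit normals $w_n$. Write $y\preccurlyeq y'$ if $y'-y\in C$. The Pareto set $P^*=P^*(f)$ consists of the designs $x$ for which no $x'$ has $f(x')-f(x)\in C\setminus\{0\}$.

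The ordering hardness $d_C\ge1$ is the least number such that $u+\mathbb B(1/d_C)\subseteq C$ for some unit vector $u$. We fix this $u$.

**Definition 1.** The cone $C$ is *obtuse* if every coordinate axis meets $\operatorname{int}C$.

The planar cones $C_\theta$ of Korkmaz et al. are obtuse exactly when $\theta>90^\circ$.

We use the classical scalarization (Gerth and Weidner, 1990)
$$\varphi(y)=\min\{t: y\preccurlyeq tu\}=\max_n \frac{w_n^\top y}{w_n^\top u}.$$
It is sublinear, $C$-monotone and $d_C$-Lipschitz, and $\varphi(y+tu)=\varphi(y)+t$. Also, $\varphi(y)\le0$ exactly on $-C$, and $\varphi(y)<0$ exactly on $-\operatorname{int}C$.

The gap $g_x=\max_{y\in\mathcal X}\,[-\varphi(f(x)-f(y))]$ is nonnegative and vanishes on $P^*$. Sublinearity gives
$$g_y\le g_x+\varphi(f(x)-f(y)).\tag{1}$$

### 3.2 PAC Pareto sets and fronts

The suboptimality gap of Ararat and Tekin (2023) is
$$\Delta^*_x=\max_{x'\in P^*}\inf\{t\ge0: f(x)+tv\notin f(x')-\operatorname{int}C\text{ for some }v\in\mathbb B(1)\cap C\}.$$
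Taking $v=u$ gives $\Delta_x^*\le g_x$. The maximum defining $g_x$ is attained on $P^*$, so the Lipschitz bound gives $g_x\le d_C\Delta_x^*$.

**Definition 2.** A set $P\subseteq\mathcal X$ with vectors $(\hat y_z)_{z\in P}$ is an *$\epsilon$-accurate front* if:

(i) every $x\in P^*$ has $f(x)\preccurlyeq f(z)+v$ for some $z\in P$ and $v\in\mathbb B(\epsilon)\cap C$;

(ii) $\Delta_z^*\le2\epsilon$ for every $z\in P$;

(iii) $\|\hat y_z-f(z)\|\le\epsilon$ for every $z\in P$.

Conditions (i) and (ii) are those of Korkmaz et al. We call a set satisfying them an *$\epsilon$-accurate set*.

Let $T^*(\epsilon,\delta)$ be the least $T$ such that some adaptive randomized policy makes at most $T$ evaluations and returns an $\epsilon$-accurate front with probability at least $1-\delta$. The probability includes the draw of $f$, and the policy has unlimited computing power. Define $T^\circ(\epsilon,\delta)$ in the same way for sets.

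Let $\operatorname{err}(P,\hat y)$ be the largest of
$$\max_{x\in\mathcal X}\min_{z\in P}\varphi(f(x)-f(z)),\qquad \max_{z\in P}g_z,\qquad \max_{z\in P}\|\hat y_z-f(z)\|.$$
If $\operatorname{err}\le\epsilon$, the front is $\epsilon$-accurate. Conversely, (i) and (ii) bound the first two quantities by $d_C\epsilon$ and $2d_C\epsilon$.

**Lemma 1.** Let $\mathcal Y\subseteq\mathcal X$, and suppose $\|\hat y_y-f(y)\|\le\omega$ on $\mathcal Y$. Suppose also that every $x\in\mathcal X$ has some $y\in\mathcal Y$ with $\varphi(f(x)-f(y))\le d_C\omega$. Then the Pareto set $P$ of $\hat y$ on $\mathcal Y$ has $\operatorname{err}(P,\hat y)\le3d_C\omega$.

*Proof.* Fix $x$ and its $y$. Some $z\in P$ has $\hat y_y\preccurlyeq\hat y_z$, and then $\varphi(f(x)-f(z))\le3d_C\omega$. Moreover, every $z\in P$ satisfies $0\le\varphi(\hat y_z-\hat y_y)\le\varphi(f(z)-f(x))+3d_C\omega$. ∎

### 3.3 Modeling of the objective function

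We regard $f$ as a Gaussian vector in $\mathbb R^{KM}$ with known mean and known covariance $\Sigma_0$, whose diagonal entries are at most $1$.

If an adaptive policy has evaluated each $x$ exactly $\xi_x$ times, the posterior is Gaussian. Its covariance $\Sigma_\xi$ depends only on the counts $\xi$:
$$a^\top\Sigma_\xi a=\min_b\{\operatorname{Var}(a^\top f-b^\top f_\xi)+\sigma^2\|b\|^2\}.\tag{2}$$
Here $f_\xi$ lists the evaluated vectors with multiplicity. In particular, $\Sigma_\xi$ decreases in the Loewner order $\preceq$ as $\xi$ grows.

For $a\in\mathbb R^{\mathcal X}$ put $f(a)=\sum_xa_xf(x)$, and let $s_\xi(a)^2$ be the trace of its posterior covariance. We write $s_\xi(x)$ when $a$ is the indicator of $x$.

The positive result needs either one of two assumptions. Each defines a parameter $\kappa\ge\max\{d_C,\sqrt M\}$.

**(a) Obtuse cone.** The objectives are independent, with arbitrary kernels, and $C$ is obtuse. Choose $\kappa\ge\sqrt M$ so that each coordinate axis contains a unit vector $v$ with $v+\mathbb B(1/\kappa)\subseteq C$.

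**(b) Comparable kernels.** The cone is arbitrary, and $\tilde k\otimes I\preceq\Sigma_0\preceq\chi\,\tilde k\otimes I$ for some scalar kernel $\tilde k$ and some $\chi\ge1$. Put $\kappa=\max\{d_C,\sqrt{\chi M}\}$.

Assumption (b) covers separable kernels $\tilde k(x,x')k^*(p,q)$ with any $\tilde k$ and nonsingular $k^*$. It also covers independent Matérn objectives with a common smoothness and different length scales, because their spectral densities have bounded ratios.

## 4 Method

VOGB takes a budget parameter $T$, which Section 5.1 shows how to choose without evaluating $f$. Put
$$\ell=\lceil\ln(4K^2/\delta)\rceil,\qquad L=\kappa^2\sqrt{8\ell},\qquad\lambda=32\kappa L\ell,\qquad r_j=2^{-j}\sqrt M.$$
Let $J$ be the number of integers $j\ge1$ with $r_j\ge12\kappa L\epsilon$. Thus $r_J<24\kappa L\epsilon$.

> **Algorithm 1: VOGB$(\epsilon,\delta,T)$**
>
> 1. For each *stage* $j=1,\dots,J$, set $r=r_j$ and run **Scoring**.
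>    - Perform $64\ell^2$ *epochs*.
>    - In each epoch, run **Weighting** once and then **Evaluating** $n=\lceil2^{22}\lambda^4\rceil$ times.
> 2. Draw $f'$ from the posterior. Return $P^*(f')$ with $\hat y_z=f'(z)$.

Scoring and Weighting define functions of the unknown $f$. The algorithm applies these functions to posterior samples.

### 4.1 Scoring

Let $s$ denote $s_\xi$ at the start of the stage. The active set is $\mathcal A=\{x:s(x)\le2r\}$. For $x\in\mathcal A$ define
$$a_x(f)=\min_{y\in\mathcal X}\frac{4r+16L\,\varphi(f(x)-f(y))}{\max\{2r,s(y)\}},\qquad q_x(f)=e^{-\ell(1-a_x(f))_+}.$$
The function $q_x$ is a soft indicator that $x$ is nearly optimal. Note that $a_x>0$ if and only if $g_x<r/(4L)$.

### 4.2 Weighting

For $x\in\mathcal A$ put $\psi_\xi(x)=(s_\xi(x)^2/r^2-\frac12)_+\le\frac72$, and let $Z_\xi(f)=\sum_{x\in\mathcal A}\psi_\xi(x)q_x(f)$. With $\xi$ the counts at the start of the epoch, define
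$$p_x=\frac{\psi_\xi(x)q_x}{1+Z_\xi},\qquad F_x=\sqrt{p_x},\qquad G(f)=\sum_{x\in\mathcal A}\Big(\frac{p_x}{r^2}\Pi_x+\nabla F_x\nabla F_x^\top\Big).$$
Here $\Pi_x$ projects onto the coordinates of $f(x)$. Note that $\sum_xp_x\le1$.

The first term of $G$ asks for accurate values of nearly optimal designs. The second asks for information about which designs those are.

Gradients are computed by the chain rule, breaking ties in a fixed way. Two affine functions either agree on the support of the prior or almost surely differ. Hence this gives the derivative along the support almost surely.

### 4.3 Evaluating

Let $\hat H$ be the average of $G$ over $n_0=\lceil2^{36}\lambda^8KM/\delta^2\rceil$ posterior samples. Select $\lceil(1+M/\sigma^2)T\rceil$ designs one after another, each minimizing the resulting value of $\operatorname{tr}(\hat H\Sigma_\xi)$. Then evaluate them as one batch.

## 5 Main theoretical results and analysis

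We state both theorems before turning to the proofs.

**Theorem 1.** Assume (a) or (b), and let $\epsilon,\delta\in(0,\frac12)$. Put $A=(\kappa\ln\frac K{\epsilon\delta})^c$, where $c$ is an absolute constant. There is an algorithm that, with probability at least $1-\delta$, returns an $\epsilon$-accurate front after at most
$$A\,(1+\sigma^{-2})\;T^*(\epsilon/A,\ \delta/A)$$
evaluations. It uses at most $A$ batches. Its running time is polynomial in $K,N,\kappa,\sigma+\sigma^{-1},1/\epsilon$ and $1/\delta$.

The proof has three parts. Any successful policy leaves each design with a posterior deviation of at most about $L$ times its gap (Lemma 3). Whenever an adaptive policy can make substantial progress towards this goal, a greedy batch makes an inverse polylogarithmic amount of progress (Lemmas 4–6). Once the goal is met, one posterior sample gives an accurate front.

**Theorem 2.** Fix $C$, $\sigma$, $\gamma\in(0,1)$ and a unit vector $e\notin\operatorname{int}C\cup-\operatorname{int}C$. Consider priors $f=\mu+he$, where $\mu$ is known and $h$ is a centered scalar GP. Put $A=2^{\ln^{1-\gamma}(K/\epsilon)}$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$.

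1. No algorithm running in time $\operatorname{poly}(K/\epsilon)$ returns, for all such priors and with probability at least $\frac34$, an $\epsilon$-accurate front within $A\,T^*(\epsilon/A,1/A)$ evaluations.
2. If $e\notin C\cup-C$, the same holds for $\epsilon$-accurate sets and $T^\circ$.

When $e$ is a coordinate vector, these priors have independent objectives: one is uncertain and the others are known. This yields the following classification.

**Corollary 1.** Fix $C$ and $\sigma$, and make the complexity assumption of Theorem 2. A polynomial-time algorithm with the guarantee of Theorem 1, for some $A=\operatorname{polylog}(K/\epsilon\delta)$ and all priors with independent objectives, exists if and only if $C$ is obtuse.

**Remark 1.** For $M\ge2$, every ordering cone has a direction $e\notin C\cup-C$. So, with unrestricted means and multi-output kernels, part 2 of Theorem 2 applies to every cone and to the success criterion of Korkmaz et al. itself. It also shows that (b) cannot be extended to singular $k^*$.

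### 5.1 Proof of Theorem 1

Until the last step, $\epsilon$ and $\delta$ are the inputs of Algorithm 1. Since $\ell\ge3$, Gaussian concentration gives, for every centered Gaussian vector $V$,
$$\mathbb P\big(\|V\|>2\sqrt{\ell\,\mathbb E\|V\|^2}\big)\le e^{-\ell}\le\delta/(4K^2).\tag{3}$$

The first lemma says that raising every design by a small fraction of its posterior deviation cannot make an unlikely event likely. Apart from fixing $\kappa$, assumptions (a) and (b) are used only here.

**Lemma 2.** Let $f$ be Gaussian with any mean and covariance $\Sigma_\xi$. Let $a_1,\dots,a_m\in\mathbb R^{\mathcal X}$ with $m\le K^2$, and let $U\subseteq\mathbb R^M$ be open with $U+C\subseteq U$. Then
$$\mathbb P\Big(\exists i: f(a_i)+\frac{s_\xi(a_i)}Lu\in U\Big)\le2M\,\mathbb P(\exists i:f(a_i)\in U)+\frac{M\delta}4.$$

*Proof.* Put $t=1/\sqrt{8\ell}$. We first show that jointly Gaussian $Y_1,\dots,Y_m$ with unit variances and means $m_i$ satisfy
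$$\mathbb P(\max_iY_i>-t)\le2\,\mathbb P(\max_iY_i>0)+me^{-\ell}.\tag{4}$$

Let $Q_i(y)$ be the probability, given $Y_i=y$, that $i$ is the first index attaining the maximum. We can write $Y_j=\rho_{ij}Y_i+R_j$ with $\rho_{ij}\le1$ and $(R_j)_j$ independent of $Y_i$. Hence $Q_i$ is nondecreasing. With $\phi$ the standard normal density,
$$\mathbb P(\max_iY_i>-t)\le\sum_i\int_0^\infty\phi(y-t-m_i)Q_i(y)\,dy.$$
Where $y-t-m_i\le\sqrt{2\ell}$, we have $\phi(y-t-m_i)\le e^{1/2+t^2/2}\phi(y-m_i)\le2\phi(y-m_i)$. The remaining range contributes at most $e^{-\ell}$ for each $i$. This proves (4).

Next we find at most $M$ decompositions $f=\tilde f+hv$ with the following properties.

- The process $h$ is a centered scalar GP independent of $\tilde f$.
- The unit vector $v$ satisfies $v+\mathbb B(1/\kappa)\subseteq C$.
- Every $a$ has $\operatorname{sd}(h(a))\ge s_\xi(a)/\kappa$ in at least one decomposition.

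Under (a), the objectives remain independent in the posterior, and we use one decomposition per axis. Under (b), let $\tilde k_\xi$ be the scalar posterior kernel. Formula (2) gives $\tilde k_\xi\otimes I\preceq\Sigma_\xi\preceq\chi\,\tilde k_\xi\otimes I$. So one decomposition suffices, with $v=u$ and $h$ having kernel $\tilde k_\xi$.

Since $u\preccurlyeq\kappa v$, the event on the left of the lemma implies that, for some decomposition and some $i$,
$$\tilde f(a_i)+\big(h(a_i)+t\operatorname{sd}(h(a_i))\big)v\in U.$$
Fix a decomposition and condition on $\tilde f$. The set $\{b:\tilde f(a_i)+bv\in U\}$ has the form $(b_i,\infty)$. If $b_i$ is infinite or $h(a_i)$ has variance zero, the $i$th event is deterministic and unaffected by the shift. For the other indices, apply (4) to $Y_i=(h(a_i)-b_i)/\operatorname{sd}(h(a_i))$. Average over $\tilde f$ and sum over the decompositions. ∎

This gives a necessary condition for success.

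**Lemma 3.** Suppose a policy returns an $\epsilon$-accurate front with probability at least $1-\delta$, and let $\xi^*$ be its final counts. With probability at least $1-4M\delta$,
$$s_{\xi^*}(x)\le L(g_x+3d_C\epsilon)\quad\text{for all }x.$$

*Proof.* The transcript determines the open set $U=\{y:\min_{z\in P}\varphi(y-\hat y_z)>2d_C\epsilon\}$, and $U+C\subseteq U$. When the policy succeeds, (i) and (iii) show that no $f(x)$ lies in $U$.

Apply Lemma 2 to the posterior and average over transcripts. With probability at least $1-4M\delta$, the policy succeeds and every $x$ has some $z\in P$ with
$$\varphi(f(x)-\hat y_z)+s_{\xi^*}(x)/L\le2d_C\epsilon.$$
By (iii), the first term is at least $-g_x-d_C\epsilon$. ∎

The next lemma compares adaptive and nonadaptive measurements. It replaces the unknown vector by a copy that is independent of everything a policy has seen. For $\theta\sim\mathcal N(0,I)$, a Lipschitz vector-valued function $F$ and a matrix $B\succeq0$, write
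$$\mathcal E_B(F)=\mathbb E\sum_x\nabla F_x(\theta)^\top B\,\nabla F_x(\theta).$$

**Lemma 4.** Suppose that, given a $\sigma$-field $\mathcal T$, the vector $\theta$ has law $\mathcal N(m,S)$ with $0\prec S\preceq I$. Put $\theta'=S^{-1/2}(\theta-m)$ and $B=I-\mathbb ES$. Then $\theta'$ is standard normal and independent of $\mathcal T$, and
$$\mathbb E\|F(\theta)-F(\theta')\|^2\le12\sqrt{\mathcal E_I(F)\,\mathcal E_B(F)}.$$

*Proof.* The first claim is immediate. For the second, expand $F=\sum_kF^{(k)}$ by Hermite degree.

Condition on $\mathcal T$ and use an orthonormal eigenbasis of $S$, with eigenvalues $\nu_i$. In this basis write $F^{(k)}=\sum_{|\alpha|=k}c_\alpha h_\alpha$, where the $h_\alpha$ are orthonormal Hermite polynomials.

The polynomial $h_\alpha(m+S^{1/2}\theta')$ equals $\prod_i\nu_i^{\alpha_i/2}\,h_\alpha(\theta')$ plus terms of lower degree. Therefore
$$\begin{aligned}\mathbb E[\langle F^{(k)}(\theta),F^{(k)}(\theta')\rangle\mid\mathcal T]&=\sum_\alpha\|c_\alpha\|^2\prod_i\nu_i^{\alpha_i/2}\\&\ge\sum_\alpha\|c_\alpha\|^2\Big(1-\sum_i\alpha_i(1-\nu_i)\Big)\\&=\|F^{(k)}\|_{L^2}^2-\mathcal E_{I-S}(F^{(k)}).\end{aligned}$$
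Both $\theta$ and $\theta'$ are standard normal. Taking expectations thus gives
$$\mathbb E\|F^{(k)}(\theta)-F^{(k)}(\theta')\|^2\le2\,\mathcal E_B(F^{(k)}).$$

The form $\mathcal E_B$ is additive over degrees, and $\mathcal E_I(F)=\sum_kk\|F^{(k)}\|_{L^2}^2$. For every integer $d\ge0$, the triangle and Cauchy–Schwarz inequalities now give
$$\|F(\theta)-F(\theta')\|_{L^2}\le\sqrt{2d\,\mathcal E_B(F)}+2\sqrt{\mathcal E_I(F)/(d+1)}.$$
Take $d=\lfloor\sqrt{\mathcal E_I/\mathcal E_B}\rfloor$, or let $d\to\infty$ if $\mathcal E_B=0$. Finally, $(2+\sqrt2)^2<12$. ∎

Greedy selection is nearly as good as any nonadaptive allocation. Write $|\zeta|=\sum_x\zeta_x$.

**Lemma 5.** A batch of Section 4.3, started at counts $\xi$, reduces $\operatorname{tr}(\hat H\Sigma)$ by at least
$$\tfrac12\max_{|\zeta|\le T}\operatorname{tr}\big(\hat H(\Sigma_\xi-\Sigma_{\xi+\zeta})\big).$$

*Proof.* Assume $T\ge1$. Let $b$ be the batch size, and let $\zeta$ attain the maximum $\hat\Gamma$. At an intermediate step, let $\Sigma$ be the covariance and $\Sigma_{\cdot x}$ its block column for $x$.

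By Gaussian conditioning, adding $\zeta$ reduces $\Sigma$ by at most $\sigma^{-2}\sum_x\zeta_x\Sigma_{\cdot x}\Sigma_{\cdot x}^\top$. One evaluation of $x$ reduces it by at least $(M+\sigma^2)^{-1}\Sigma_{\cdot x}\Sigma_{\cdot x}^\top$. So a greedy step gains at least $1/b$ of what adding $\zeta$ would gain.

By monotonicity, the gain from adding $\zeta$ is at least $\hat\Gamma$ minus the gain so far. If the total gain were below $\hat\Gamma/2$, each of the $b$ steps would gain more than $\hat\Gamma/(2b)$, a contradiction. ∎

We can now show that every epoch makes progress.

**Lemma 6.** Suppose $T\ge T^*(\epsilon,\delta)$. Let $\xi_0,\dots,\xi_n$ be the successive counts in an epoch, and let $\bar p=\mathbb E\sum_xp_x(f)$. Then
$$\mathbb E\sum_xp_x(f)\,\frac{s_{\xi_0}(x)^2-s_{\xi_n}(x)^2}{r^2}\ge\frac{\bar p}8-4M\delta.$$

*Proof.* **Step 1: the size of $G$.** Write $\|v\|_\xi^2=v^\top\Sigma_\xi v$. Throughout the stage, each affine piece of $a_x$ has posterior standard deviation at most
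$$16Ld_C\,\frac{s(x)+s(y)}{\max\{2r,s(y)\}}\le32\kappa L.$$
Hence $\|\nabla\ln q_x\|_\xi\le\lambda$. Since $\nabla F_x=\frac12F_x\big(\nabla\ln q_x-\sum_yp_y\nabla\ln q_y\big)$, we obtain
$$\sum_x\|\nabla F_x\|_\xi^2\le\lambda^2\sum_xp_x,\qquad\operatorname{tr}(G\Sigma_\xi)\le2\lambda^2\sum_xp_x.\tag{5}$$

**Step 2: at some point, no allocation gains much.** Let $\mathbb E_i$ denote expectation given the history after $i$ batches of the epoch. Put
$$H_i=\mathbb E_iG(f),\qquad\Gamma_i=\max_{|\zeta|\le T}\operatorname{tr}\big(H_i(\Sigma_{\xi_i}-\Sigma_{\xi_i+\zeta})\big).$$
Write $\Sigma_{\xi_i}=RR^\top$ with $R$ injective. Every later covariance has the form $RSR^\top$ with $0\prec S\preceq I$.

Replacing $H_i$ by $\hat H$ therefore changes the gain of any allocation by at most $\eta_i=\sqrt{KM}\,\|R^\top(\hat H-H_i)R\|_{\mathrm F}$. By (5),
$$\mathbb E\eta_i\le2\lambda^2\sqrt{KM/n_0}\le2^{-17}\delta/\lambda^2.$$

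By Lemma 5 and the tower rule, the next batch reduces $\mathbb E\operatorname{tr}(G(f)\Sigma)$ by at least $\frac12\mathbb E\Gamma_i-\frac32\mathbb E\eta_i$. This nonnegative quantity starts at no more than $2\lambda^2\bar p$. Hence some fixed $i<n$ satisfies
$$\lambda^2\,\mathbb E\Gamma_i\le2^{-20}\bar p+3\cdot2^{-17}\delta.\tag{6}$$

**Step 3: at that point, the optimal policy gains little too.** For the analysis only, run a policy attaining $T^*(\epsilon,\delta)$ on the same $f$, with independent noise and randomness. Let $\mathcal T$ be its transcript and $\xi^*$ its counts. For $x\in\mathcal A$ put
$$D_x=\frac{s_{\xi_i}(x)^2-s_{\xi_i+\xi^*}(x)^2}{r^2}\in[0,4].$$

Given our history, write $f=\mathbb E_if+R\theta$. Lemma 4 applies, with $RSR^\top=\Sigma_{\xi_i+\xi^*}$. It yields a posterior sample $\tilde f=\mathbb E_if+R\theta'$ that is conditionally independent of $\mathcal T$.

By (5), $\mathcal E_I(F)\le\lambda^2\,\mathbb E_i\sum_xp_x$. Both terms of $G$ are positive semidefinite and $|\xi^*|\le T$. The gradient term therefore gives $\mathcal E_B(F)\le\Gamma_i$. The other term and conditional independence give $\mathbb E_i\sum_xp_x(\tilde f)D_x\le\Gamma_i$.

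Now use $p_x(f)\le2p_x(\tilde f)+2(F_x(f)-F_x(\tilde f))^2$, Lemma 4 and the Cauchy–Schwarz inequality:
$$\begin{aligned}\mathbb E\sum_xp_x(f)D_x&\le2\,\mathbb E\Gamma_i+96\lambda\sqrt{\bar p\,\mathbb E\Gamma_i}\\&\le\frac{\bar p}{16}+40000\lambda^2\,\mathbb E\Gamma_i\ \le\ \frac{\bar p}8+\delta.\end{aligned}\tag{7}$$
The last step uses (6).

**Step 4: the two policies together gain a lot.** Designs with $a_x\le0$ have total weight at most $4Ke^{-\ell}\le\delta$.

Any other design with $p_x>0$ has $s_{\xi_0}(x)^2>r^2/2$ and $g_x<r/(4L)$. On the event of Lemma 3 it also has $s_{\xi^*}(x)\le r/2$, because $r\ge12\kappa L\epsilon$. Therefore
$$\mathbb E\sum_xp_x(f)\,\frac{s_{\xi_0}(x)^2-s_{\xi_i+\xi^*}(x)^2}{r^2}\ge\frac{\bar p-5M\delta}4.$$
Subtract (7) and use $s_{\xi_n}\le s_{\xi_i}$. ∎

Combining the epochs and the stages gives an explicit guarantee.

**Proposition 1.** If $T\ge T^*(\epsilon,\delta)$, the output of VOGB$(\epsilon,\delta,T)$ has $\operatorname{err}\le700\kappa^4\ell\epsilon$ with probability at least $1-330(J+1)M\ell\delta$. The algorithm uses $O(J\kappa^{12}\ell^8)$ batches.

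*Proof.* **One stage.** Track $\Phi=\mathbb E\ln(1+Z_\xi(f))$, which is at most $\ell$. Over an epoch, concavity gives
$$\begin{aligned}\ln(1+Z_{\xi_0})-\ln(1+Z_{\xi_n})&\ge\sum_{x:p_x>0}p_x\Big(1-\frac{\psi_{\xi_n}(x)}{\psi_{\xi_0}(x)}\Big)\\&\ge\sum_xp_x\,\frac{s_{\xi_0}(x)^2-s_{\xi_n}(x)^2}{4r^2}.\end{aligned}$$
The second inequality uses $s_{\xi_0}(x)\le2r$ when $\psi_{\xi_n}(x)=0$, and $\psi_{\xi_0}(x)\le4$ otherwise.

Also, $\ln(1+Z)\le(1+\ln(1+Z))\frac Z{1+Z}$, so $\bar p\ge\Phi/(2\ell)$. By Lemma 6, an epoch replaces $\Phi$ by at most $(1-\frac1{64\ell})\Phi+M\delta$. After $64\ell^2$ epochs, $\Phi\le65M\ell\delta$. By Markov's inequality, the stage ends with $Z_\xi>\frac12$ with probability at most $161M\ell\delta$.

**All stages.** Let $E_j$ be the event that, at the end of stage $j$,
$$s_\xi(x)\le\max\{r_j,\,16Lg_x\}\quad\text{for all }x.$$
The event $E_0$ always holds.

Suppose $E_{j-1}$ holds and $x$ violates $E_j$. Then $s(x)>16Lg_x$ at the start of stage $j$. So $E_{j-1}$ gives $x\in\mathcal A$ and $16Lg_x<2r$. By (1) and $E_{j-1}$, every $y$ satisfies
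$$4r+16L\varphi(f(x)-f(y))\ge2r+16Lg_y\ge\max\{2r,s(y)\}.$$
Thus $q_x=1$. Since $\psi_\xi(x)>\frac12$ at the end of the stage, we have $Z_\xi>\frac12$. It follows that $\mathbb P(E_J^c)\le161JM\ell\delta$.

**The output.** The pair $(f',\text{history})$ has the same law as $(f,\text{history})$. So, by (3), the following hold except with probability $322JM\ell\delta+\delta$:

- both $f$ and $f'$ satisfy $E_J$;
- $\|f(x)-f'(x)\|\le3\sqrt\ell\,s_\xi(x)$ for all $x$.

In that case $s_\xi\le r_J$ on $\mathcal Y=P^*(f)\cup P^*(f')$. Lemma 1 gives $\operatorname{err}\le9d_C\sqrt\ell\,r_J\le700\kappa^4\ell\epsilon$. ∎

*Completion of the proof.* Let $\epsilon,\delta$ now be the targets in Theorem 1. Run VOGB with inputs $\epsilon/A_0$ and $\delta/A_0$, where $A_0=(\kappa\ln\frac K{\epsilon\delta})^{c_0}$. Put $T_0=T^*(\epsilon/A_0,\delta/A_0)$. For a large enough constant $c_0$, Proposition 1 gives $\mathbb P(\operatorname{err}>\epsilon)\le\delta/8$ whenever $T\ge T_0$.

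It remains to choose $T$. Uniform sampling and Lemma 1 bound $T_0$ by a known polynomial in the parameters. List $T=0,1,2,4,\dots$ until this bound is passed, and let $n_1$ be the length of the list.

For each value, simulate VOGB on $O(\delta^{-1}\ln(n_1/\delta))$ functions drawn from the prior. Choose the smallest $T$ for which $\operatorname{err}>\epsilon$ in at most a fraction $\delta/4$ of the runs, or the largest $T$ if none qualifies. This uses no evaluations of the true $f$.

By Chernoff bounds, with probability at least $1-\delta/2$ the chosen $T$ is at most $2T_0$ and has failure probability at most $\delta/2$. Run VOGB once on $f$ with this $T$. The bounds on evaluations, batches and time follow from Proposition 1 and Section 4. ∎

### 5.2 Proof of Theorem 2

An instance of Min-Rep gives a set $\Lambda$ of labels and nonempty families $\mathcal R_1,\dots,\mathcal R_m$ of two-element subsets of $\Lambda$. A *cover* is a set of labels containing a pair from every family. Let $\mathrm{opt}$ be the smallest size of a cover, and let $n=|\Lambda|+\sum_i|\mathcal R_i|$.

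Kortsarz (2001) showed that, for every $\gamma'\in(0,1)$, approximating $\mathrm{opt}$ within $2^{\ln^{1-\gamma'}n}$ is NP-hard under quasi-polynomial-time reductions. We take $n$ large throughout. Constants may depend on $C$, $e$ and $\sigma$.

**The prior.** The assumption on $e$ gives $\varphi(\pm e)\ge0$. Since $C$ is pointed, these are not both zero, so we may assume $\varphi(e)>0$. Put
$$v=e-n^{-3}u,\qquad\rho=\min\{\varphi(v),\varphi(-v)\}\ge n^{-3}.$$
Then $\varphi(tv)\ge\rho|t|$ for all real $t$. If $e\notin C\cup-C$, then $\rho$ is bounded below by a positive constant.

With a constant $c_1$ to be chosen, set
$$\epsilon=1/n,\qquad\tau=c_1\epsilon,\qquad w=6d_C\epsilon/\rho,\qquad t_i=i(2w+10).$$
Let $\mathcal G=n^{-3}\mathbb Z\cap[0,t_{m+1}]$, and let $(\theta_a)_{a\in\Lambda}$ be independent standard normals. There are three kinds of design.

- **Walls.** For each $t\in\mathcal G$ with $|t-t_i|\ge w$ for all $i\in[m]$, a design with value $tv+3d_C\epsilon u$.
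- **Candidates of group $i$.** For each $\{a,b\}\in\mathcal R_i$ and each $t\in\mathcal G$ with $|t-t_i|\le w+2$, a design with value $tv+\tau(\theta_a+\theta_b)e$.
- **Probes.** For each label $a$, a design with value $\theta_ae-nu$.

Thus the walls leave one window per family, and each pair gives a rigid segment of candidates that slides through its window. We have $K/\epsilon=\operatorname{poly}(n)$, so $A\le n$.

Let $\Omega$ be the event that $|\theta_a|\le\sqrt n$ for all $a$. It fails with probability at most $2ne^{-n/2}$. Call $p=t+\tau(\theta_a+\theta_b)$ the *position* of a candidate. On $\Omega$:

- $|p-t|\le1$ for every candidate;
- the value of a candidate is $pv+\eta u$ with $|\eta|\le n^{-3}$;
- every probe is dominated by the wall at $t=0$.

The first lemma turns a small cover into a cheap policy.

**Lemma 7.** $T^\circ(\epsilon/A,1/A)\le T^*(\epsilon/A,1/A)=O(A^2\ln n)\cdot\mathrm{opt}$.

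*Proof.* Take a smallest cover and evaluate each of its probes $O(A^2\ln n)$ times. Let $\mathcal Y$ consist of the walls and of the candidates whose two labels lie in the cover. With probability at least $1-1/(2n)$, the sample means determine $f$ on $\mathcal Y$ to within $\omega=\epsilon/(3d_CA)$.

On $\Omega$, consider a candidate $x$ of group $i$ with position $p$. If $|p-t_i|\le w+\frac12$, some candidate $y\in\mathcal Y$ has position within $n^{-3}$ of $p$. Otherwise some wall $y$ has its parameter within $n^{-3}$ of $p$. In both cases
$$\varphi(f(x)-f(y))\le4d_Cn^{-3}\le d_C\omega.$$
Probes are dominated by a wall. Lemma 1 gives an $(\epsilon/A)$-accurate front with probability at least $1-1/n$. ∎

Conversely, a successful policy must probe a cover.

**Lemma 8.** For a suitable $c_1$, the following event has probability at most $\frac14$ under any policy making at most $n$ evaluations: the policy returns an $\epsilon$-accurate front, and the labels it probed do not form a cover. If $e\notin C\cup-C$, the same holds for $\epsilon$-accurate sets.

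*Proof.* Suppose $\Omega$ holds and the output $P$ is accurate.

First, $P$ contains a candidate of every group $i$. Indeed, some candidate $x$ has position within $n^{-3}$ of $t_i$. Every wall $z$, and every candidate $z$ of another group, satisfies
$$\varphi(f(x)-f(z))\ge\rho w-3d_C\epsilon-O(n^{-3})>d_C\epsilon.$$
Probes satisfy the same inequality, since a wall dominates them. The claim follows from (i).

Second, for each candidate $z\in P$, the output determines an interval of length at most $\frac14$ that contains $\theta_a+\theta_b$.

- For fronts, (iii) gives an interval of length $2/c_1$.
- For sets, suppose $|p-t_i|\ge w+n^{-3}$. A wall within $n^{-3}$ of $p$ then gives $g_z\ge3d_C\epsilon-O(n^{-3})$, contradicting (ii). So $|p-t_i|\le2w$, which gives an interval of length $24d_C/(\rho c_1)$.

A large constant $c_1$ makes the relevant length at most $\frac14$.

Now consider a modified experiment in which evaluating a candidate returns its prior mean plus noise. The Kullback–Leibler divergence between the two laws of $(\theta,\text{transcript})$ is at most
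$$\frac{2n\tau^2}{\sigma^2}\,\mathbb E\max_a\theta_a^2=O(\ln n/n).$$
By Pinsker's inequality, their total variation distance is $o(1)$.

In the modified experiment, given the transcript, the unprobed $\theta_a$ are independent standard normals and are independent of the probed ones. If the probed labels are not a cover, take the first uncovered family and the first candidate of that group in $P$. One of its labels is unprobed. So $\theta_a+\theta_b$ lies in the designated interval with probability at most $1/(4\sqrt{2\pi})<\frac1{10}$.

The event in the lemma therefore has probability at most $\frac1{10}+o(1)$. ∎

Suppose an algorithm excluded by Theorem 2 exists. Simulate it on this prior, stopping after $n$ evaluations. Output the probed labels if they form a cover, and $\Lambda$ otherwise.

By Lemma 7, the promised budget of the algorithm is $B=O(A^3\ln n)\cdot\mathrm{opt}$. If $B\ge n$, every cover has size at most $B$. If $B<n$, Lemma 8 shows that we output a cover of size at most $B$ with probability at least $\frac12$.

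Repetition amplifies this probability, and $O(A^3\ln n)\le2^{\ln^{1-\gamma/2}n}$ for large $n$. Hence $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$. ∎

## 6 Comparison with VOGP

### 6.1 An exponential separation

VOGP uses confidence boxes whose half-widths are $\beta_t^{1/2}$ posterior standard deviations, where $\beta_t=2\ln(M\pi^2Kt^2/(3\delta))$. It cannot discard a design that is ruled out by the prior but not by this union bound.

**Proposition 2.** Fix $C$, $\sigma$ and $\epsilon,\delta\in(0,\frac12)$. There are centered priors with i.i.d. objectives and $K\to\infty$ on which:

- VOGP makes $K^{\Omega(1)}$ evaluations with probability at least $1-\delta-o(1)$;
- the budget in Theorem 1 is $\operatorname{polylog}K$.

*Proof.* Take the cube $\{\pm d^{-1/2}\}^d$ with $f(x)=\Theta x$, where $\Theta$ is an $M\times d$ standard Gaussian matrix. Add $\lfloor e^{d/(32d_C^2)}\rfloor$ *isolated* designs with independent $\mathcal N(0,I)$ values. Then $2^d\le K\le2^{d+1}$.

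By Gaussian concentration, the following hold with probability $1-e^{-\Omega(d)}$.

- Every isolated value has norm at most $0.55\sqrt d/d_C$.
- The design $x_0=d^{-1/2}\operatorname{sign}(\Theta^\top u)$ has $u^\top f(x_0)\ge0.75\sqrt d$. The component of $f(x_0)$ orthogonal to $u$ has norm at most $0.1\sqrt d/d_C$.
- All values have norm at most $\sqrt d$. Here we use Chevet's inequality, $\mathbb E\max_x\|\Theta x\|\le\sqrt{2d/\pi}+\sqrt M$.

On this event $x_0$ dominates every isolated design. On the cube, $f$ is determined by its values at one vertex and its $d$ neighbors, and errors grow by a factor of at most $2d+1$. By Lemma 1,
$$T^*(\epsilon',\delta')\le\operatorname{poly}(d/\epsilon')\quad\text{whenever }\delta'\ge e^{-c'd},$$
for a constant $c'>0$. Assumption (b) holds with $\chi=1$, which proves the second claim.

In VOGP, the box of an unevaluated isolated design contains $\mathbb B(\beta_1^{1/2})$, and $\beta_1^{1/2}\ge1.17\sqrt d$. Such a design fails the Pareto identification test against itself.

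With probability at least $1-\delta$, all boxes contain the true values. Discarding the design then requires some $x'$ such that $f(x')+\epsilon u$ dominates this whole ball. That forces $\|f(x')\|\ge1.17\sqrt d-\epsilon$, which is impossible for large $d$. So VOGP evaluates every isolated design. ∎

### 6.2 The cost of reporting values

VOGP is only required to return a set. The next result compares our benchmark with the one for sets.

**Proposition 3.** Assume (a) or (b), and let the prior be centered. Then
$$T^*(200\kappa^4\ell\epsilon,\,5M\delta)\le T^\circ(\epsilon,\delta)+\Big(1+\frac{4\sqrt{M\ell}}\epsilon\Big)^{M-1}\Big\lceil\frac{4\sigma^2M\ell}{\epsilon^2}\Big\rceil.$$

For fixed $M$, $\kappa$ and $\sigma$, Theorem 1 therefore also holds with $T^\circ$ in place of $T^*$, at the price of $\tilde O(\epsilon^{-M-1})$ additional evaluations.

*Proof.* Run an optimal policy for sets, with output $P$ and counts $\xi$. Draw $f'$ from its posterior.

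Apply Lemma 2 to the differences $f'(q)-f'(z)$ for $q,z\in P$, with $U=\{y:\varphi(-y)<-2d_C\epsilon\}$. When $P$ is accurate for $f'$, no difference lies in $U$. So, except with probability $3M\delta$,
$$s_\xi(\mathbf 1_q-\mathbf 1_z)\le L\big(\varphi(f'(z)-f'(q))+2d_C\epsilon\big)\quad\text{for all }q,z\in P.\tag{8}$$

Let $\mathcal Y\subseteq P$ be a maximal set whose $f'$-values have $\epsilon$-separated projections onto $u^\perp$. Each $z\in P$ has some $q\in\mathcal Y$ with $f'(z)-f'(q)=tu+y$ and $\|y\|\le\epsilon$.

Exchanging $q$ and $z$ in (8) gives $t\le3d_C\epsilon$. Hence $\varphi(f'(z)-f'(q))\le4d_C\epsilon$, and the left side of (8) is at most $6Ld_C\epsilon$.

By (3) and (i), except with further probability $\frac54\delta$, every $x$ has some $q\in\mathcal Y$ with
$$\varphi(f(x)-f(q))\le d_C\omega,\qquad\omega=23\sqrt\ell\,Ld_C\epsilon.$$

Except with probability $\delta/4$, all $\|f'(x)\|$ are at most $2\sqrt{M\ell}$. Then $|\mathcal Y|\le(1+4\sqrt{M\ell}/\epsilon)^{M-1}$. The policy gives up if this bound fails.

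Otherwise it evaluates each design in $\mathcal Y$ another $\lceil4\sigma^2M\ell/\epsilon^2\rceil$ times. Except with probability $\delta/4$, all sample means are within $\epsilon\le\omega$ of the true values. Lemma 1 completes the proof. ∎

## 7 Conclusion

For independent objectives, the ordering cone determines whether Bayes-optimal identification of the Pareto front can be approximated efficiently. Obtuse cones allow it for all kernels. Under a standard complexity assumption, the componentwise order and acute cones do not. When the kernels are comparable, every cone allows it.

The results have limitations.

- The benchmark policy is held to a polylogarithmically smaller accuracy and failure probability. We have not shown that this relaxation is necessary.
- When only a set is required, the positive result carries the additive term of Proposition 3. We do not know whether it can be removed.
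- The hard priors have nonzero means and polynomially small $\epsilon$.
- The constants and logarithmic powers in VOGB are far too large for direct use, and we report no experiments.
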